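\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\Dcl}{\overline{\mathcal{D}}}

\begin{document}
\title{One Region Gives the Best Pseudospectral Bound on Every Function of a Matrix,
up to a Sharp Factor of Order $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a matrix whose minimal polynomial has degree $n$, and let $M_A(f)$ be the
supremum of $\|f(B)\|$ over all matrices $B$, of any size, with the same pseudospectra
as $A$. This is the best upper bound on $\|f(A)\|$ that pseudospectra can give.
We construct a region $\Omega$, depending on $A$ but not on $f$, such that $M_A(f)$
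lies between $1$ and $Cn$ times the least infinity-norm on $\Omega$ of an analytic
function $g$ with $g(A)=f(A)$. Here $C$ is a very large absolute constant, and the
upper estimate is the elementary one from the Cauchy integral formula. It follows that
no bound computed only from pseudospectra and numerical ranges of resolvents, including
the double layer bounds of Crouzeix, Greenbaum and Wellen, improves on the Cauchy bound
for this $\Omega$ and $g$ by more than the factor $Cn$. If the resolvent norm of $B$ may
exceed that of $A$ by a factor of $32$, there is a version with $2+n/7$ in place of $Cn$.
We show that no choice of set improves the order $n$ in general, and that already for
$4$ by $4$ matrices no choice of set describes $\|f(A)\|$ itself to within a uniform factor.
\end{abstract}

\paragraph{2020 Mathematics subject classifications:} 47A25; 47A30; 15A60

\noindent{\bf Keywords:} pseudospectra, spectral set, Cauchy integral, numerical range

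\section{Introduction}
Let $A$ be a square complex matrix and let $\|\cdot\|$ denote the 2-norm. The usual way to
estimate functions of a nonnormal matrix is to find a set $S\subset\CC$ containing the spectrum,
and a constant $K$, such that
\[
\|f(A)\|\le K\|f\|_S
\]
for all $f$ analytic on $S$, where $\|f\|_S=\sup_S|f|$. One then calls $S$ a $K$-spectral
set for $A$. For the numerical range $W(A)$, the value $K=1+\sqrt2$ was obtained in \cite{CP}
and the sharp value $K=2$ in \cite{Jin,LS}. The double layer potential behind these
results also applies to smaller sets, such as $W(A)$ with some disks removed \cite{CG,GW,CG26}.
A much older device is the Cauchy integral formula, which shows that a region $\Omega$
containing the spectrum is a $K$-spectral set with $K$ equal to
\begin{equation}
K_A(\Omega):=\frac1{2\pi}\int_{\partial\Omega}\|(\zeta I-A)^{-1}\|\,|d\zeta| . \label{KCauchy}
\end{equation}

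Greenbaum and Wellen \cite{GW} compared the two approaches. On some regions the double layer
bound is far better, but in their highly nonnormal examples (\ref{KCauchy}) was the smaller of the
two. The improved constants of \cite{CG26} bring no gain over (\ref{KCauchy}) in that regime either;
see \cite[section 4.5]{CG26}. Two questions arise. How much could {\em any} method that uses the
same information about $A$ gain over the Cauchy integral? And on which region should the
comparison be made? In this paper we answer both, to within an absolute constant.

Write $B\sim A$ if the square matrix $B$, possibly of a different size, has the same pseudospectra as
$A$; that is, $\|(zI-B)^{-1}\|=\|(zI-A)^{-1}\|$ for all $z$, with the value $\infty$ at eigenvalues.
The best upper bound on $\|f(A)\|$ that can be deduced from the pseudospectra is
\[
M_A(f):=\sup\{\|f(B)\|:B\sim A\}.
\]
This number depends on $f$ only through $f(A)$, so it should be compared with the norm of a minimal
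interpolating function,
\begin{equation}
\|f\|_{S,A}:=\inf\{\|g\|_S:\ g\mbox{ analytic on }S\cup\Sp(A),\ g(A)=f(A)\}. \label{quotient}
\end{equation}
Our main result (Theorem \ref{thm:main}) is that there is an absolute constant $C$ with the following
property. If the minimal polynomial of $A$ has degree $n$, then there is a single region $\Omega$ such
that, for all $f$ analytic on the spectrum,
\begin{equation}
\|f\|_{\Omega,A}\ \le\ M_A(f)\ \le\ K_A(\Omega)\,\|f\|_{\Omega,A}\ \le\ Cn\,\|f\|_{\Omega,A}.
\label{main}
\end{equation}
The first inequality is achieved by a matrix $B$ of at most twice the size of $A$, whose
resolvents also have the same numerical ranges as those of $A$. Thus all of the upper bounds that follow
from such data are reproduced, up to the factor $Cn$, by one contour integral and a scalar
interpolation problem. The order $n$ cannot be reduced in general by any other choice of set, even
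if (\ref{KCauchy}) is replaced by the best possible constant (Theorem \ref{thm:sharp}).

It has been known since \cite{GT} that pseudospectra do not determine $\|f(A)\|$, and the discrepancy
can be arbitrarily large \cite{Ran07,RR}. On the positive side, the Kreiss matrix theorem \cite{Sp,TE}
recovers $\sup_k\|A^k\|$ from the pseudospectra to within a factor linear in the dimension, and there is
an analogue for Faber polynomials \cite{TT}. These theorems concern a supremum over a family of
functions. Inequality (\ref{main}) has the same linear loss and applies to each function separately.
We know of no earlier two-sided estimate of $M_A(f)$ for general $A$ and $f$.

The closest earlier work is that of Greenbaum \cite{Gr}, who proposed looking for a set $S$ and
constants $a,b>0$, with $b/a$ of moderate size, such that
\begin{equation}
a\|f\|_{S,A}\le\|f(A)\|\le b\|f\|_{S,A}\quad\mbox{for all }f. \label{twosided}
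\end{equation}
She found such sets for $2$ by $2$ matrices and for perturbed Jordan blocks, and argued that they
may fail to exist in general. We confirm this with a family of $4$ by $4$ matrices
(Theorem \ref{thm:noset}). On the other hand, every $A$ has the same pseudospectra as a matrix for which
(\ref{twosided}) holds with $b/a\le2Cn$ (Corollary \ref{cor:single}).

Section \ref{previous} contains notation and the earlier results that we need. In section \ref{fekete}
we remove $n$ disks centered at weighted Fekete points and obtain a version of (\ref{main}) with small
explicit constants, in which the resolvent norm may grow by a factor of $32$. In section \ref{exact} we
eliminate that factor. Section \ref{limits} gives the two impossibility results, section
\ref{applications} applies the main theorem to the bounds of \cite{GW} and to transient growth, and
section \ref{summary} lists some remaining questions.

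\section{Earlier Results} \label{previous}

\subsection{Notation}
Throughout, $\chi$ is the minimal polynomial of $A$, $n$ is its degree, and $\Sp(A)$ is the spectrum.
A function is analytic on a set if it is analytic on some open set containing it. Recall that $g(A)=f(A)$
exactly when $(g-f)/\chi$ is analytic on $\Sp(A)$. The open and closed disks of center $z$ and radius $r$ are
$\Dop(z,r)$ and $\Dcl(z,r)$. Let
\[
s(z):=1/\|(zI-A)^{-1}\|
\]
be the smallest singular value of $zI-A$. It satisfies
\begin{equation}
|s(z)-s(w)|\le|z-w|,\qquad \dist(z,W(A))\le s(z)\le\dist(z,\Sp(A)). \label{sprops}
\end{equation}
We call $\Dop(z,s(z))$ the {\em resolvent disk} at $z$. For $z\notin\Sp(A)$ we put
$r_z(\lambda):=1/(z-\lambda)$, so that $r_z(A)=(zI-A)^{-1}$.

The function
\[
P(z):=\chi(z)(zI-A)^{-1}
\]
is a matrix polynomial of degree $n-1$ with leading coefficient $I$. It is never the zero matrix,
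since each value $P(z)$ is a monic polynomial in $A$ of degree $n-1$. We have
\begin{equation}
s(z)=|\chi(z)|/\|P(z)\| . \label{sP}
\end{equation}

By a {\em region} we mean a bounded open set, not necessarily connected, that contains $\Sp(A)$, is the
interior of its closure, and is bounded by finitely many disjoint piecewise smooth Jordan curves. The Cauchy
formula holds on a region for all bounded analytic functions, with nontangential boundary values.
We will build regions by deleting from the plane finitely many closed sets bounded by circles. The boundary of
what remains has the required form if the circles are in {\em general position}: they are distinct, no two are tangent,
and no three have a common point. This can be arranged by arbitrarily small enlargements of the deleted sets.

\subsection{Bounds from \cite{CG,GW,CG26}} \label{oldbounds}
Let $\Omega$ be a region with outward unit normal $\eta(\zeta)$. The computable double layer bounds
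in \cite{CG,GW,CG26} depend on $A$ through the numbers
\[
\lambda_{\min}(\zeta)=\frac1\pi\min\left\{\mbox{Re}\,w: w\in W\big(\eta(\zeta)(\zeta I-A)^{-1}\big)\right\},
\quad\zeta\in\partial\Omega .
\]
For instance, \cite[Theorem 1]{CG26} gives $K=\max\{\rho,1+\sqrt{\rho/2}\}$ with
$\rho=2-\int_{\partial\Omega}\lambda_{\min}(\zeta)|d\zeta|$.

Suppose that $m$ disks, with centers $\xi_j\notin\Sp(A)$ and radii at most $s(\xi_j)$, are removed from a
bounded convex domain containing $W(A)$. What remains is a $K$-spectral set with $K=O(m)$
\cite[Corollary 3]{GW}, and in fact with $K=m+2$ \cite[section 4.4]{CG26}. Letting the domain decrease to
$W(A)$ and the radii increase to $s(\xi_j)$, and using Runge's theorem, we obtain
\begin{equation}
\|g(A)\|\le(m+2)\|g\|_Y,\qquad Y=W(A)\setminus\bigcup_{j=1}^m\Dop(\xi_j,s(\xi_j)), \label{mdisks}
\end{equation}
for all $g$ analytic on $Y$. This will be used only in section \ref{applications}.

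The following standard facts show that all of these bounds are determined by the smallest and largest
singular values of the matrices $zI-A$.

\begin{lemma} \label{lem:data}
If $B\sim A$, then $B$ and $A$ have the same minimal polynomial and the same numerical range. If, in addition,
$\|zI-B\|=\|zI-A\|$ for all $z$, then $W((\zeta I-B)^{-1})=W((\zeta I-A)^{-1})$ for all $\zeta\notin\Sp(A)$.
\end{lemma}

\begin{proof}
The multiplicity of a zero of the minimal polynomial is the order of the corresponding pole of the resolvent,
and this can be read from the resolvent norm. Next consider a matrix inequality
\begin{equation}
\alpha X^*X+\bar\beta X+\beta X^*+\gamma I\ge0,\qquad\alpha,\gamma\in\mathbb R,\ \beta\in\CC. \label{quadratic}
\end{equation}
By completing the square, we see that it is a condition on the smallest singular value of $X+(\beta/\alpha)I$ if
$\alpha>0$, and on the largest if $\alpha<0$. It holds for $\alpha=0$ if and only if it holds for all $\alpha>0$.
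Hence $W(A)$ and $W(B)$ lie in the same closed half-planes and are equal. Under the additional assumption, $A$
and $B$ satisfy exactly the same inequalities (\ref{quadratic}). The condition $\|(\zeta I-X)^{-1}-cI\|\le r$
can be written in this form, and the numerical range of any matrix $T$ is the intersection of the disks
$\Dcl(c,\|T-cI\|)$, $c\in\CC$.
\end{proof}

In particular, if $B\sim A$ and $g(A)=f(A)$, then $g(B)=f(B)$. The Cauchy formula for $g(B)$ therefore gives,
for every region $\Omega$,
\begin{equation}
M_A(f)\le K_A(\Omega)\,\|f\|_{\Omega,A}. \label{upper}
\end{equation}

\subsection{A Construction of Cole}
The next lemma turns a set into a matrix. It is a special case of Cole's theorem on quotients of uniform
algebras; see \cite[section 50]{BD} and \cite{CLW}. We include the short proof.

\begin{lemma} \label{lem:cole}
Let $\Omega$ be a bounded open set containing $\Sp(A)$, and let $f$ be analytic on $\Sp(A)$. There is a matrix
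$B_0$ of size at most $n$ such that $\chi(B_0)=0$ and
\[
\|g(B_0)\|\le\|g\|_{\Omega,A}
\]
for all $g$ analytic on $\Sp(A)$, with equality for $g=f$.
\end{lemma}

\begin{proof}
If $f(A)=0$, take the $1$ by $1$ matrix whose entry is an eigenvalue of $A$. Otherwise we may assume that $f$ is
a polynomial. In the algebra $H^\infty(\Omega)$ of bounded analytic functions, $J=\{g:g(A)=0\}$ is a closed ideal of
codimension $n$, and $\|f\|_{\Omega,A}=\dist(f,J)>0$. Regard $H^\infty(\Omega)$ as an algebra of continuous
functions on the Stone--\v{C}ech compactification of $\Omega$. The Hahn--Banach and Riesz theorems give a
probability measure $\nu$ on that space and a function $y$ of modulus one such that, in $L^2(\nu)$,
\[
y\perp J,\qquad\langle f,y\rangle=\|f\|_{\Omega,A}.
\]
Let $H_1$ and $H_0$ be the closures of $H^\infty(\Omega)$ and $J$ in $L^2(\nu)$, and let $\Pi$ be the orthogonal
projection onto $H=H_1\ominus H_0$. The dimension of $H$ is at most $n$. Both $H_1$ and $H_0$ are invariant under
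multiplication by $H^\infty(\Omega)$. Hence the map sending $g$ to the operator $x\mapsto\Pi(gx)$ on $H$ is a contractive
unital homomorphism, and it vanishes on $J$. Every $g$ is a polynomial plus an element of $J$, so this map is
$g\mapsto g(B_0)$ for some $B_0$ with $\chi(B_0)=0$. This proves the inequality. Finally, $1-\Pi1$ and
$f-\Pi f$ belong to $H_0$, so
\[
\langle f(B_0)\Pi1,\Pi y\rangle=\langle\Pi f,y\rangle=\langle f,y\rangle=\|f\|_{\Omega,A}.
\]
Since $\Pi1$ and $\Pi y$ have norm at most $1$, equality holds for $f$.
\end{proof}

If $\|r_z\|_{\Omega,A}\le1/s(z)$ for all $z\notin\Sp(A)$, then the resolvent norm of $B_0$ never exceeds that of
$A$. In that case $A\oplus B_0\sim A$; direct sums were used in this way in \cite{GT}. To prove (\ref{main}), we
therefore need a region that is small enough for every $r_z$ to have an interpolant bounded by $1/s(z)$, but
for which $K_A(\Omega)$ is still $O(n)$.

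\section{Removing $n$ Disks} \label{fekete}
We place the disks at weighted Fekete points, a classical tool in potential theory \cite{ST}. Their extremal property
bounds the associated Lagrange functions from above. With a Lipschitz weight, it also bounds each Lagrange function
from below near its own node, and this is what makes the estimate independent of $n$. In section \ref{exact} we will
need weights other than $s$.

\begin{lemma} \label{lem:fekete}
Suppose that $t:\CC\to[0,\infty)$ satisfies $|t(z)-t(w)|\le|z-w|$ and $s\le t\le Ls$ for some constant $L$.
There are points $z_1,\ldots,z_n\notin\Sp(A)$ such that the set
\[
U=\CC\setminus\bigcup_{j=1}^n\Dcl\big(z_j,t(z_j)/8\big)
\]
contains $\Sp(A)$ and has the following property. For each $z\notin\Sp(A)$ there is a function $g_z$, analytic on $U$, with
\[
g_z(A)=(zI-A)^{-1},\qquad\|g_z\|_U\le32/t(z).
\]
The integral of $1/s$ over the boundary of each removed disk is at most $2\pi L/7$.
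\end{lemma}

\begin{proof}
By (\ref{sP}), $t(z)/|\chi(z)|$ is at most a constant times $(1+|z|)^{1-n}$. Therefore
\[
V(z_1,\ldots,z_n)=\prod_{j<k}|z_j-z_k|\ \prod_{j=1}^n\frac{t(z_j)}{|\chi(z_j)|}
\]
is bounded on $(\CC\setminus\Sp(A))^n$. Put $\theta=1.01$ and choose points with $\theta V(z_1,\ldots,z_n)\ge\sup V$.
They are distinct. Write $t_j=t(z_j)$. Since $t$ vanishes on $\Sp(A)$, we have $t\le\dist(\cdot,\Sp(A))$, so
$\Sp(A)\subset U$. On the $j$th circle, $s\ge t/L\ge7t_j/(8L)$, which gives the last assertion.

Define
\[
q(z)=\prod_{k=1}^n(z-z_k),\qquad
\ell_j(z)=\frac{\chi(z_j)}{\chi(z)}\prod_{k\ne j}\frac{z-z_k}{z_j-z_k}.
\]
Replacing $z_j$ by $z$ multiplies $V$ by $t(z)|\ell_j(z)|/t_j$. Hence
\begin{equation}
t(z)\,|\ell_j(z)|\le\theta t_j\qquad\mbox{for all }z\notin\Sp(A). \label{lagrange}
\end{equation}
Now set
\begin{equation}
g_z(\lambda)=\sum_{j=1}^n\frac{\ell_j(z)}{z_j-\lambda}
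=\frac1{z-\lambda}\left(1-\frac{\chi(\lambda)q(z)}{q(\lambda)\chi(z)}\right). \label{gz}
\end{equation}
The two expressions agree because, as rational functions of $\lambda$, they vanish at infinity and have the same simple
poles and residues. The first shows that $g_z$ is analytic on $U$, and the second that $g_z(A)=r_z(A)$.

By the maximum principle, it suffices to bound $g_z(\lambda)$ when $|\lambda-z_j|=t_j/8$ for some $j$. By continuity
we may assume that $z\ne\lambda$. On $\Dop(z_j,t_j/2)$, inequality (\ref{lagrange}) gives $|\ell_j|\le2\theta$, while
$\ell_j(z_j)=1$. The Schwarz--Pick lemma then yields
\begin{equation}
|\ell_j(\lambda)|\ge2\theta\,\frac{\frac1{2\theta}-\frac14}{1-\frac1{8\theta}}>0.56 . \label{below}
\end{equation}
The quotient inside the parentheses in (\ref{gz}) equals $(z-z_j)\ell_j(z)/((\lambda-z_j)\ell_j(\lambda))$, so
\begin{equation}
g_z(\lambda)=-\frac1{\ell_j(\lambda)}\left(\frac{\ell_j(z)-\ell_j(\lambda)}{z-\lambda}
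+\frac{\ell_j(z)}{\lambda-z_j}\right). \label{gzlocal}
\end{equation}
By (\ref{lagrange}), the second term in parentheses has modulus at most $8\theta/t(z)$. Call the first term $\Delta(z)$,
and put $\tau=t(\lambda)\ge7t_j/8$. If $|z-\lambda|\ge\tau/3$, then (\ref{lagrange}) and $t(z)\le\tau+|z-\lambda|$ give
\[
t(z)|\Delta(z)|\le\theta t_j\,\frac{1+t(z)/\tau}{|z-\lambda|}
\le\theta t_j\left(\frac2{|z-\lambda|}+\frac1\tau\right)\le\frac{7\theta t_j}{\tau}.
\]
If $|z-\lambda|<\tau/3$, we use the fact that $\Delta$ is analytic on $\Dcl(\lambda,\tau/2)$. On the boundary of that disk,
and hence inside it, $|\Delta|\le6\theta t_j/\tau^2$. Since $t(z)\le4\tau/3$, we get $t(z)|\Delta(z)|\le8\theta t_j/\tau$.
In both cases $t(z)|\Delta(z)|\le64\theta/7$, and (\ref{below}) and (\ref{gzlocal}) give
\[
t(z)\,|g_z(\lambda)|\le\frac{\theta}{0.56}\left(\frac{64}7+8\right)<32 . \qedhere
\]
\end{proof}

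\begin{theorem} \label{thm:explicit}
For every matrix $A$ whose minimal polynomial $\chi$ has degree $n$, there is a region $\Omega_0$, obtained from a disk
by removing $n$ smaller disks, such that $K_A(\Omega_0)\le2+n/7$ and the following holds. For each $f$ analytic on
$\Sp(A)$ there is a matrix $B_0$ of size at most $n$ with $\chi(B_0)=0$,
\[
\|f(B_0)\|=\|f\|_{\Omega_0,A},\qquad\|(zI-B_0)^{-1}\|\le32\,\|(zI-A)^{-1}\|\quad\mbox{for all }z\notin\Sp(A).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:fekete} with $t=s$ and $L=1$. Take $R>3\|A\|$ so large that $\Dop(0,R)$ contains the $n$ closed disks,
and remove them from it. Each small circle contributes at most $1/7$ to (\ref{KCauchy}), and the large one at most
$R/(R-\|A\|)<3/2$. There is thus room to put the circles in general position by enlarging the removed disks.
The resulting region $\Omega_0$ lies in $U$, so $\|r_z\|_{\Omega_0,A}\le32/s(z)$. Now apply Lemma \ref{lem:cole}.
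\end{proof}

\section{Matching the Pseudospectra Exactly} \label{exact}
Theorem \ref{thm:explicit} does not yet give a lower bound on $M_A(f)$, and the factor $32$ matters. For example,
the condition $\|(zI-A)^{-1}\|\le1/(|z|-1)$ for $|z|>1$ implies $\|A^k\|\le2$ for all $k$, while the same condition with
$32$ in the numerator gives no bound independent of the dimension. The double layer bounds exploit exact
inequalities of this kind, so to compare with them we must keep the resolvent norm unchanged.

\begin{theorem} \label{thm:main}
There is an absolute constant $C$ such that, for every matrix $A$ whose minimal polynomial has degree $n$, there is a region
$\Omega$ with the following properties.
\begin{enumerate}
\item[(a)] The boundary of $\Omega$ lies on at most $Cn$ circles, and the integrals of the resolvent norm over these circles
sum to at most $2\pi Cn$. In particular, $K_A(\Omega)\le Cn$.
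\item[(b)] For each $f$ analytic on $\Sp(A)$ there is a matrix $B=A\oplus B_0$, with $B_0$ of size at most $n$, such that
\[
B\sim A,\qquad\|zI-B\|=\|zI-A\|\ \mbox{ for all }z\in\CC,\qquad\|f(B)\|\ge\|f\|_{\Omega,A}.
\]
\end{enumerate}
Consequently (\ref{main}) holds for all $f$ analytic on $\Sp(A)$.
\end{theorem}

The proof treats the functions $r_z$ in two ways. Where $s$ varies slowly, a weight $t$ much larger than $s$ can still be
Lipschitz, and Lemma \ref{lem:fekete} absorbs the factor $32$. At the remaining points $z$, we remove the entire resolvent
disk, so that $r_z$ itself is bounded by $1/s(z)$. There are infinitely many such disks. The next two subsections
provide a way to enclose all of them by circles of total cost $O(n)$.

\subsection{A Harnack Inequality for the Resolvent Norm}
We use basic facts about subharmonic functions from \cite{Ran95}. The function $u=\log\|P\|$ is continuous and subharmonic
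on $\CC$, and $u(z)=(n-1)\log|z|+o(1)$ at infinity. Its Riesz measure $\mu=\frac1{2\pi}\Delta u$ therefore has total mass $n-1$
and no atoms. By (\ref{sP}), $-\log s$ is subharmonic on $\CC\setminus\Sp(A)$, with the same Riesz measure there.

Call a closed disk {\em heavy} if its $\mu$-measure is at least $1$. Since $\mu$ is finite and has no atoms, the radii of heavy
disks are bounded away from zero. Choose disjoint heavy disks one after another, each with radius less than $3/2$ times the
infimum of the radii of the heavy disks disjoint from those already chosen. This process stops after at most $n-1$ steps.
Let $Z$ consist of the chosen centers together with $\Sp(A)$, and put
\[
d(z):=\dist(z,Z).
\]
The set $Z$ has fewer than $2n$ points. Any heavy disk $\Dcl(z,\rho)$ meets a chosen disk, and the first one that it meets has
radius less than $3\rho/2$, so $d(z)<5\rho/2$. It follows that
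\begin{equation}
\mu\big(\Dcl(z,d(z)/4)\big)<1\qquad\mbox{for all }z\notin Z. \label{light}
\end{equation}

\begin{lemma} \label{lem:harnack}
Let $0<\rho\le d(z)/4$ and $0<\alpha\le1$. If $s(z)\ge\alpha\rho$, then $s(w)\ge\alpha^6\rho/256$ whenever $|w-z|\le\rho/2$.
\end{lemma}

\begin{proof}
If $s(z)\ge\rho$, this follows from (\ref{sprops}). Otherwise $v=\log(2\rho/s)$ is nonnegative on $\Dcl(z,\rho)$ and
subharmonic near it. Let $\bar v(r)$ be its mean over the circle of radius $r$ about $z$. On the circle of radius
$\alpha\rho/2$ we have $s\ge\alpha\rho/2$, so $\bar v(\alpha\rho/2)\le\log(4/\alpha)$. By Jensen's formula and (\ref{light}),
\[
\bar v(\rho)=\bar v(\alpha\rho/2)+\int_{\alpha\rho/2}^{\rho}\mu\big(\Dcl(z,r)\big)\frac{dr}r
\le\log\frac4\alpha+\log\frac2\alpha .
\]
The normalized Poisson kernel is at most $3$ at points within half the radius. Hence $v(w)\le3\bar v(\rho)\le3\log(8/\alpha^2)$,
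which is the stated inequality.
\end{proof}

For $0<\alpha\le1/4$, define
\[
E_\alpha:=\{z\notin Z:s(z)\ge\alpha\,d(z)\}.
\]
Applying the lemma with $\rho=d(z)/4$, and with $4\alpha$ in place of $\alpha$, gives
\begin{equation}
z\in E_\alpha,\quad|w-z|\le d(z)/8\quad\Longrightarrow\quad s(w)\ge4\alpha^6d(z),\quad w\in E_{\alpha^6}. \label{step}
\end{equation}

\subsection{Covering by Disks and Annuli}
The points of $Z$ may cluster on many different scales, so we use annuli as well as disks. A wide annulus costs no more than
a narrow one, because only its two boundary circles enter the Cauchy integral.

\begin{lemma} \label{lem:cover}
For each $\alpha\in(0,1/4]$ there is a constant $C_\alpha$, independent of $A$, such that $E_\alpha$ can be covered by at most
$C_\alpha n$ sets of the form
\[
\{z\in\CC:r\le|z-c|\le r'\},\qquad0\le r<r'\le\infty,
\]
with the following properties.
\begin{enumerate}
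\item[(i)] Each boundary circle avoids $\Sp(A)$, and the integral of $1/s$ over it is at most $C_\alpha$.
\item[(ii)] If one of the sets contains an eigenvalue $\lambda$, then $r=0$, $c=\lambda$, and the resolvent has a simple pole
at $\lambda$ whose residue has norm at most $1/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the points of $Z$ as $p_1,\ldots,p_N$ in farthest-point order, as in \cite{Gon}. Thus $p_1$ is arbitrary and
$\delta_1=\infty$; for $j\ge2$, $p_j$ is a point of $Z$ farthest from $\{p_1,\ldots,p_{j-1}\}$ and $\delta_j$ is its distance from
that set. The $\delta_j$ are nonincreasing. For $\rho>0$, the points of $Z_\rho=\{p_j:\delta_j\ge\rho\}$ are at mutual distance at
least $\rho$, and every point of $Z$ is at distance less than $\rho$ from $Z_\rho$.

Consider the pairs $(j,k)$ with $k\in\mathbb Z$ and $\delta_j\ge2^{k-1}$, and for each of them put
\[
R_{jk}=\{z:2^k\le|z-p_j|\le2^{k+1}\},\qquad G_{jk}=\{z\in E_\alpha\cap R_{jk}:d(z)\ge2^{k-1}\}.
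\]
The sets $G_{jk}$ cover $E_\alpha$. Indeed, if $z\in E_\alpha$ and $\rho=d(z)$, then $\rho\le|z-p_j|<2\rho$ for some $p_j\in Z_\rho$.
Choosing $k$ with $2^k\le|z-p_j|\le2^{k+1}$, we have $2^{k-1}<\rho\le\delta_j$.

Call $(j,k)$ {\em crowded} if some $p\in Z$ satisfies $2^{k-1}\le|p-p_j|\le2^{k+2}$, and {\em free} otherwise. We first count the
crowded pairs. Given such a point $p$, choose $p_i\in Z_{2^{k-1}}$ with $|p_i-p|<2^{k-1}$. Then $i\ne j$ and $|p_i-p_j|<5\cdot2^k$.
With $l=\max\{i,j\}$, it follows that
\[
2^{k-1}\le\delta_l<5\cdot2^k,\qquad|p_l-p_j|<5\cdot2^k .
\]
For a fixed $l$, the first condition allows at most four values of $k$. For each of them, the second allows at most $21^2$ points
$p_j\in Z_{2^{k-1}}$, by comparison of areas. So there are at most $1764N$ crowded pairs.

For each crowded pair, choose a maximal subset of $G_{jk}$ whose points are at mutual distance at least $2^{k-4}$. It has at most
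$65^2$ points, and the closed disks of radius $2^{k-4}$ about them cover $G_{jk}$. By (\ref{step}), $s\ge\alpha^62^{k+1}$ on these
disks. Hence they contain no eigenvalue and satisfy (i).

For each $j$, split the integers $k$ for which $(j,k)$ is free into maximal runs of consecutive integers. Altogether there are at most
$N+1764N$ runs. Discard those in which every $G_{jk}$ is empty. In each remaining run, let $k_-\ge-\infty$ and $k_+\le\infty$ be
the infimum and supremum of the $k$ with $G_{jk}\ne\emptyset$. The set
\begin{equation}
\{z\in\CC:2^{k_-}\le|z-p_j|\le2^{k_++1}\} \label{neck}
\end{equation}
covers all the $G_{jk}$ of the run. It contains no point of $Z$, except for $p_j$ when $k_-=-\infty$.

Each boundary circle of (\ref{neck}) lies in a ring $R_{jk}$ that meets $E_\alpha$ and for which $(j,k)$ is free. Throughout this
ring $d\ge2^{k-1}$, and any two of its points can be joined within it by $128$ steps of length at most $2^{k-4}$. Repeated use of
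(\ref{step}) shows that $R_{jk}\subset E_{\alpha'}$, where $\alpha'>0$ depends only on $\alpha$. The integral of $1/s$ over the circle is
thus at most $8\pi/\alpha'$, which proves (i).

Finally, suppose that $k_-=-\infty$ and that $p_j=\lambda$ is an eigenvalue. There are then points $z\in E_\alpha$ tending to $\lambda$.
Eventually $d(z)=|z-\lambda|$ at these points, so $|z-\lambda|\,\|(zI-A)^{-1}\|\le1/\alpha$. This proves (ii). Since $N<2n$, the
number of sets used is $O(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Put $L=2^{43}$ and $\alpha=2^{-48}$, and define
\[
t(z):=\inf_{w\in\CC}\big(Ls(w)+|z-w|\big).
\]
This function is Lipschitz with constant $1$, and $s\le t\le Ls$. Call a point $z\notin\Sp(A)$ {\em steep} if $t(z)<32s(z)$.

\paragraph{Resolvent disks at steep points.}
We first show that
\begin{equation}
d(z)\le256\,s(z)\qquad\mbox{if $z$ is steep}. \label{steep1}
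\end{equation}
If this fails, Lemma \ref{lem:harnack} applies with $\rho=64s(z)$, and with $1/64$ in place of $\alpha$. It gives
$s(w)\ge2^{-38}s(z)$, that is, $Ls(w)\ge32s(z)$, for all $w$ with $|w-z|\le32s(z)$. Then $t(z)\ge32s(z)$, a contradiction.

Next we show that
\begin{equation}
\Dop(z,s(z))\setminus Z\subset E_\alpha\qquad\mbox{if $z$ is steep}. \label{steep2}
\end{equation}
Let $\lambda\in\Dop(z,s(z))\setminus Z$ and $\delta=d(\lambda)/10$. If $|z-\lambda|\le\delta$, put $z'=z$. Otherwise let $z'$ be the
point on the segment from $\lambda$ to $z$ at distance $\delta$ from $\lambda$. In either case $9\delta\le d(z')\le11\delta$, so
$|\lambda-z'|\le d(z')/8$. Moreover, $z'\in E_{1/256}$. In the first case this is (\ref{steep1}), and in the second it holds because
\[
s(z')\ge s(z)-|z-\lambda|+\delta>\delta\ge d(z')/11 .
\]
Since $256^{-6}=\alpha$, implication (\ref{step}) gives $\lambda\in E_\alpha$.

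\paragraph{The region.}
Take the sets from Lemma \ref{lem:cover} for this $\alpha$, and the $n$ closed disks from Lemma \ref{lem:fekete} for this $t$.
Enlarge them slightly to put their boundary circles in general position, without capturing further eigenvalues and without more than
doubling the integral of $1/s$ over any circle. Let $\Omega'$ be the complement of their union. This set is open, and it may be empty.

If $z$ is steep, then by (\ref{steep2}) the open set $\Omega'\cap\Dop(z,s(z))$ is contained in the finite set $Z$. Hence
\begin{equation}
\Omega'\cap\Dop(z,s(z))=\emptyset\qquad\mbox{if $z$ is steep}. \label{steep3}
\end{equation}
All sufficiently large $z$ are steep, since $t(z)\le\dist(z,\Sp(A))\le|z|+\|A\|$ and $s(z)\ge|z|-\|A\|$. If $\lambda\notin W(A)$, let $w$
be the nearest point of $W(A)$, and take $z$ far beyond $\lambda$ on the ray from $w$ through $\lambda$. By convexity,
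$|z-\lambda|<\dist(z,W(A))\le s(z)$. So (\ref{steep3}) implies that $\Omega'\subset W(A)$; in particular, $\Omega'$ is bounded.

Let $\Lambda=\Sp(A)\setminus\Omega'$. By Lemma \ref{lem:cover}(ii), each $\lambda\in\Lambda$ lies outside the closure of $\Omega'$ and
is a simple zero of $\chi$, and the integral of $1/s$ over a small enough circle about $\lambda$ is at most $4\pi/\alpha$. Let $\Omega$ be
the union of $\Omega'$ with small open disks about the points of $\Lambda$, whose closures are disjoint from each other and from that of
$\Omega'$. Then $\Omega$ is a region. Its boundary lies on $O(n)$ circles, and the integral of $1/s$ over each of them is bounded by an
absolute constant. This proves (a).

\paragraph{The matrix.}
Suppose that $g$ is analytic on $\Omega'\cup\Sp(A)$. Redefining $g$ to be the constant $g(\lambda)$ on the small disk about each
$\lambda\in\Lambda$ does not change $g(A)$, because these points are simple zeros of $\chi$. Hence
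\begin{equation}
\|g\|_{\Omega,A}\le\|g\|_{\Omega'\cup\Sp(A)}. \label{patch}
\end{equation}
Let $z\notin\Sp(A)$. If $z$ is steep, then $|r_z|\le1/s(z)$ on $\Omega'\cup\Sp(A)$, by (\ref{steep3}) and (\ref{sprops}). If $z$ is not
steep, we use instead the interpolant $g_z$ from Lemma \ref{lem:fekete}. It is bounded by $32/t(z)\le1/s(z)$ on
$U\supset\Omega'\cup\Sp(A)$. Also, for any $z\in\CC$, the function $\lambda\mapsto z-\lambda$ is bounded by $\|zI-A\|$ on
$W(A)\supset\Omega'\cup\Sp(A)$. Thus (\ref{patch}) gives
\begin{equation}
\|r_z\|_{\Omega,A}\le\|(zI-A)^{-1}\|\quad(z\notin\Sp(A)),\qquad\|z-\cdot\,\|_{\Omega,A}\le\|zI-A\|\quad(z\in\CC). \label{domination}
\end{equation}
Given $f$, take $B_0$ from Lemma \ref{lem:cole}. By (\ref{domination}), the norms of $(zI-B_0)^{-1}$ and $zI-B_0$ are at most the
corresponding norms for $A$. Therefore $B=A\oplus B_0$ satisfies (b). Combining (a), (b) and (\ref{upper}) gives (\ref{main}). \qed

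\section{Limits on What a Set Can Describe} \label{limits}
In this section $S$ is an arbitrary nonempty subset of the plane, and the norms are those defined in (\ref{quotient}). We show that neither
the order $n$ nor the passage from $\|f(A)\|$ to $M_A(f)$ can be avoided. Both proofs use Vitushkin's localization of singularities
\cite{Gam}, in the following form.

\begin{lemma} \label{lem:local}
Let $g$ be analytic on a set $X$, with $\|g\|_X<\gamma$. Let $c\in X$ and $\rho>0$. There is a function $h$, analytic on
$X\cup\{z:|z-c|>2\rho\}$, that satisfies
\[
|h(z)|\le3\gamma,\qquad|z-c|\,|h(z)|\le6\gamma\rho
\]
on that set, and for which the $k$th Taylor coefficient of $g-h$ at $c$ has modulus at most $2\gamma/\rho^k$ for every $k\ge0$.
\end{lemma}

\begin{proof}
Choose an open set $G\supset X$ on which $g$ is analytic and $|g|<\gamma$, and put $g=0$ outside $G$. Let $\varphi$ equal $1$ on
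$\Dop(c,\rho)$, vanish outside $\Dop(c,2\rho)$, and be linear in $|z-c|$ in between, so that $|\bar\partial\varphi|\le1/(2\rho)$. The area integral
\[
v(z)=\frac1\pi\iint\frac{g(w)\,\bar\partial\varphi(w)}{z-w}\,dx\,dy,\qquad w=x+iy,
\]
is continuous, vanishes at infinity, and satisfies $\bar\partial v=g\,\bar\partial\varphi$ in the sense of distributions. The integral of
$1/|z-w|$ over a disk of radius $2\rho$ is at most $4\pi\rho$, so $|v|\le2\gamma$. By Weyl's lemma, $h=\varphi g-v$ is analytic on $G$ and
outside $\Dcl(c,2\rho)$. Clearly $|h|\le3\gamma$. This gives the second bound when $|z-c|\le2\rho$, and the maximum principle for
$(z-c)v(z)$ gives it elsewhere. On $\Dop(c,\rho)$ the function $g-h=v$ is analytic, and Cauchy's estimates complete the proof.
\end{proof}

\subsection{The Order $n$ Is Best Possible}

\begin{theorem} \label{thm:sharp}
For every even $n$ there is an $n$ by $n$ matrix $A$ with the following property. If a set $S$ and constants $a,b>0$ satisfy
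\[
a\|f\|_{S,A}\le M_A(f)\le b\|f\|_{S,A}
\]
for all $f$ analytic on $\Sp(A)$, then $b/a\ge n/32$.
\end{theorem}

\begin{proof}
Put $m=n/2$ and $\epsilon=1/(120m^2)$. Let $D=\mbox{diag}(1,\ldots,m)$, let $x\in\CC^m$ be the unit vector with all entries $m^{-1/2}$,
and let $Q=I+(\sqrt m-1)xx^*$. Define
\[
A=\begin{bmatrix}Q&0\\0&Q^{-1}\end{bmatrix}
\begin{bmatrix}D&\epsilon I\\0&D\end{bmatrix}
\begin{bmatrix}Q^{-1}&0\\0&Q\end{bmatrix}.
\]
Its minimal polynomial is $\prod_{j=1}^m(z-j)^2$. For any $F$ analytic on $\Sp(A)$, the upper right block of $F(A)$ is
$\epsilon QF'(D)Q$. Since $Qx$ is the vector of ones,
\begin{equation}
\|F(A)\|\ge\epsilon\,\Big|\sum_{k=1}^mF'(k)\Big| . \label{coherent}
\end{equation}
Let $f_j$ equal $z-j$ near $j$ and $0$ near the other eigenvalues. For any $B\sim A$, we have
$f_j(B)=\lim_{z\to j}(z-j)^2(zI-B)^{-1}$, so $\|f_j(B)\|=\|f_j(A)\|$. Thus, with $e_j$ the $j$th coordinate vector,
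\[
M_A(f_j)=\epsilon\|Qe_j\|^2=\epsilon\left(1+\frac{m-1}m\right)<2\epsilon .
\]

Write $\kappa=b/a$ and $\gamma=2\epsilon/a$. We may assume that $\kappa\le m$. Taking $f=1$ shows that $b\ge1$, so
$\gamma\le2\epsilon\kappa\le1/(60m)$. The lower inequality in the hypothesis gives functions $g_j$, analytic on $X=S\cup\Sp(A)$, with
$g_j(A)=f_j(A)$ and $\|g_j\|_S<\gamma$. They vanish on $\Sp(A)$, so $\|g_j\|_X<\gamma$, and $g_j'(j)=1$.

Apply Lemma \ref{lem:local} to $g_j$ with $c=j$ and $\rho=1/(12m)$, and call the result $h_j$. Then $|h_j'(j)-1|\le24m\gamma$. For $k\ne j$,
Cauchy's estimate on $\Dop(k,1/2)$ gives $|h_j'(k)|\le6\gamma$. Hence $F=\sum_jh_j$ satisfies
\[
\Big|\sum_{k=1}^mF'(k)\Big|\ge m-30m^2\gamma\ge m/2 .
\]
Each point is at distance less than $1/2$ from at most one of the integers $j$, so $\|F\|_S\le3\gamma+12m\gamma\rho=4\gamma$.
Now (\ref{coherent}) gives $\epsilon m/2\le M_A(F)\le4b\gamma=8\epsilon\kappa$, and therefore $\kappa\ge m/16$.
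\end{proof}

\subsection{Individual Matrices}

\begin{theorem} \label{thm:noset}
Let $\epsilon>0$ and
\[
A=\begin{bmatrix}0&1&0&0\\0&0&\epsilon&0\\0&0&0&1\\0&0&0&0\end{bmatrix}.
\]
If a set $S$ and constants $a,b>0$ satisfy (\ref{twosided}), then $b/a\ge\epsilon^{-1/3}/17$.
\end{theorem}

\begin{proof}
Put $\kappa=b/a$ and $\gamma=2\epsilon/a$. As before, $b\ge1$, so $\gamma\le2\epsilon\kappa$. Since $\|A^2\|=\epsilon$, there is a function
$g(z)=z^2+O(z^4)$, analytic on $X=S\cup\{0\}$, with $\|g\|_X<\gamma$. Apply Lemma \ref{lem:local} with $c=0$ and $\rho=2\sqrt\gamma$.
The coefficient of $z^2$ in $h$ then has modulus at least $1/2$. For $F(z)=zh(z)$, the $(1,4)$ entry of $F(A)$ is $\epsilon$ times this
coefficient. Hence
\[
\epsilon/2\le\|F(A)\|\le b\|F\|_S\le6b\gamma\rho=24\epsilon\kappa\sqrt\gamma\le24\epsilon\kappa\sqrt{2\epsilon\kappa}.
\]
It follows that $\kappa^3\ge1/(4608\epsilon)$, and $4608<17^3$.
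\end{proof}

\section{Applications} \label{applications}
In this section $\Omega$ and $C$ are the region and the constant from Theorem \ref{thm:main}.

\subsection{Comparing the Cauchy Bound with Other Bounds}

\begin{corollary} \label{cor:optimal}
Let $\Phi(f,A)$ be an upper bound on $\|f(A)\|$ that is valid for matrices of all sizes and depends on $A$ only through the smallest
and largest singular values of $zI-A$, $z\in\CC$. Then
\[
K_A(\Omega)\,\|f\|_{\Omega,A}\le Cn\,\Phi(f,A).
\]
\end{corollary}

\begin{proof}
With $B$ as in Theorem \ref{thm:main}(b), we have $\|f\|_{\Omega,A}\le\|f(B)\|\le\Phi(f,B)=\Phi(f,A)$.
\end{proof}

By Lemma \ref{lem:data}, this covers the numerical range bound and all of the bounds in section \ref{oldbounds}, even after they have been
optimized over all regions and all interpolants of $f$.

A gap of order $n$ does occur. Let $A$ be the $n$ by $n$ nilpotent Jordan block, let $k=\lfloor n/3\rfloor$, and let $f(z)=z^k$. The numerical
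range bound $2\|f\|_{W(A)}$ is at most $2$. The resolvent norm depends only on $r=|z|$, and testing with the vector of ones gives
\[
\|(zI-A)^{-1}\|\ge\sum_{j=0}^{n-1}\frac{n-j}n\,r^{-j-1}\ge\frac{k+1}3\,r^{-k-1}\ge\frac n9\,r^{-k-1}.
\]
Here we kept the terms $0\le j\le k$ if $r\ge1$, and the terms $k\le j\le2k$ if $r<1$. So for {\em any} region $G$ and any bounded
analytic $g$ on $G$ with $g(A)=A^k$,
\[
1=\left|\frac1{2\pi i}\int_{\partial G}\frac{g(\zeta)}{\zeta^{k+1}}\,d\zeta\right|\le\frac9n\,K_A(G)\,\|g\|_G .
\]
Every Cauchy bound for this function is therefore at least $n/9$.

\subsection{The Numerical Range with Disks Removed}
The sets introduced in \cite[section 3.1]{GW} are already rich enough to give (\ref{main}), with $O(n)$ disks.

\begin{corollary} \label{cor:disks}
There is a set $Y$, obtained from $W(A)$ by removing $m\le14Cn$ resolvent disks, such that for all $f$ analytic on $\Sp(A)$,
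\[
\|f\|_{Y,A}\le M_A(f)\le(m+2)\|f\|_{Y,A}.
\]
\end{corollary}

\begin{proof}
Cut the circles in Theorem \ref{thm:main}(a) into $m\le Cn+4\pi Cn$ arcs, over each of which the integral of $1/s$ is at most $1/2$.
For an arc of length $\ell$ starting at $\xi$, this integral is at least $\log(1+\ell/s(\xi))$, by (\ref{sprops}). Hence $\ell<s(\xi)$, and the
arc lies in the resolvent disk at $\xi$. Remove these $m$ disks from $W(A)$. The remaining set $Y$ does not meet $\partial\Omega$, so a
bounded analytic function on $\Omega$, extended by zero outside $\overline\Omega$, is analytic on $Y$. Thus
$\|f\|_{Y,A}\le\|f\|_{\Omega,A}\le M_A(f)$. By Lemma \ref{lem:data}, inequality (\ref{mdisks}) holds with the same set $Y$ for every $B\sim A$,
which gives the upper bound.
\end{proof}

\subsection{Transient Growth}
One matrix can be chosen to serve for all functions at once.

\begin{corollary} \label{cor:single}
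There is a matrix $B\sim A$, in general of larger size, such that for all $f$ analytic on $\Sp(A)$,
\[
\tfrac12\|f\|_{\Omega,B}\le\|f(B)\|\le Cn\,\|f\|_{\Omega,B}.
\]
\end{corollary}

\begin{proof}
The functions analytic on $\Sp(A)$, taken modulo $\chi$, form an $n$-dimensional space with norm $\|\cdot\|_{\Omega,A}$. Choose finitely many
unit vectors $f_1,\ldots,f_l$ so that every unit vector is within $1/2$ of one of them. Let $B_i$ be the matrix that Lemma \ref{lem:cole}
assigns to $f_i$, and put $B=A\oplus B_1\oplus\cdots\oplus B_l$. By (\ref{domination}), $B\sim A$, and so
$\|\cdot\|_{\Omega,B}=\|\cdot\|_{\Omega,A}$. If $f$ is within $1/2$ of $f_i$, then
$\|f(B)\|\ge\|f_i(B_i)\|-\|(f-f_i)(B_i)\|\ge1/2$. The upper bound follows from (\ref{main}).
\end{proof}

For this $B$ and every other matrix $B'$ with the same pseudospectra, we obtain
\[
\|e^{\tau B'}\|\le2Cn\,\|e^{\tau B}\|\quad(\tau\ge0),\qquad\|(B')^k\|\le2Cn\,\|B^k\|\quad(k=0,1,\ldots).
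\]
The Kreiss matrix theorem estimates the height of the transient peak. Here the interpolation problem on $\Omega$ gives the worst
growth compatible with the pseudospectra at each individual time, and a single system follows that whole curve to within a factor $O(n)$.

\section{Summary and Concluding Remarks} \label{summary}
For a matrix whose minimal polynomial has degree $n$, the best upper bounds on $\|f(A)\|$ that follow from pseudospectra are given, to within
a factor $O(n)$, by minimal interpolation on one region. On that region the elementary Cauchy estimate suffices. Methods based on
numerical ranges of resolvents can gain a factor of order $n$ over the best Cauchy bound, as they do for a Jordan block, but no more.
Any larger improvement has to use other information about the matrix.

The constant $C$ produced by the proof is far too large for numerical use. Its size comes from section \ref{exact}, since the constants in
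Theorem \ref{thm:explicit} are small. It would be interesting to know the best value of $C$, and whether a greedy choice of points can replace
the Fekete points in practice. Our extremal matrices are also larger than $A$, and we have not estimated the supremum of $\|f(B)\|$ over
matrices $B\sim A$ of the same size as $A$ from below.

\begin{thebibliography}{99}

\bibitem{BD} F.~F.~Bonsall and J.~Duncan, {\em Complete Normed Algebras}, Springer, 1973.

\bibitem{CLW} B.~Cole, K.~Lewis, and J.~Wermer, {\em Pick conditions on a uniform algebra and von Neumann inequalities},
J.~Funct.~Anal., 107 (1992), pp.~235--254.

\bibitem{CG} M.~Crouzeix and A.~Greenbaum, {\em Spectral sets: numerical range and beyond},
SIAM J.~Matrix Anal.~Appl., 40 (2019), pp.~1087--1101.

\bibitem{CG26} M.~Crouzeix and A.~Greenbaum, {\em Update to: Spectral sets: numerical range and beyond},
arXiv:2609.22460, 2026.

\bibitem{CP} M.~Crouzeix and C.~Palencia, {\em The numerical range is a $(1+\sqrt2)$-spectral set},
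SIAM J.~Matrix Anal.~Appl., 38 (2017), pp.~649--655.

\bibitem{Gam} T.~W.~Gamelin, {\em Uniform Algebras}, Prentice-Hall, 1969.

\bibitem{Gon} T.~F.~Gonzalez, {\em Clustering to minimize the maximum intercluster distance},
Theoret.~Comput.~Sci., 38 (1985), pp.~293--306.

\bibitem{Gr} A.~Greenbaum, {\em Upper and lower bounds on norms of functions of matrices},
Linear Algebra Appl., 430 (2009), pp.~52--65.

\bibitem{GT} A.~Greenbaum and L.~N.~Trefethen, {\em Do the pseudospectra of a matrix determine its behavior?},
Technical Report TR 93-1371, Cornell University, 1993.

\bibitem{GW} A.~Greenbaum and N.~Wellen, {\em Comparison of some bounds on norms of functions of a matrix or operator},
arXiv preprint, 2023. Published as {\em Comparison of $K$-spectral set bounds on norms of functions of a matrix or operator},
Linear Algebra Appl., 694 (2024), pp.~52--77. Numbering refers to the preprint.

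\bibitem{Jin} S.~Jin, {\em The numerical range is a 2-spectral set}, Preprints.org 202607.1919, 2026.

\bibitem{LS} E.~Lorist and F.~L.~Schwenninger, {\em A solution to Crouzeix's conjecture}, arXiv:2608.03841, 2026.

\bibitem{Ran95} T.~Ransford, {\em Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Ran07} T.~Ransford, {\em On pseudospectra and power growth},
SIAM J.~Matrix Anal.~Appl., 29 (2007), pp.~699--711.

\bibitem{RR} T.~Ransford and S.~Raouafi, {\em Pseudospectra and holomorphic functions of matrices},
Bull.~London Math.~Soc., 45 (2013), pp.~693--699.

\bibitem{ST} E.~B.~Saff and V.~Totik, {\em Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Sp} M.~N.~Spijker, {\em On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem},
BIT, 31 (1991), pp.~551--555.

\bibitem{TT} K.-C.~Toh and L.~N.~Trefethen, {\em The Kreiss matrix theorem on a general complex domain},
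SIAM J.~Matrix Anal.~Appl., 21 (1999), pp.~145--165.

\bibitem{TE} L.~N.~Trefethen and M.~Embree, {\em Spectra and Pseudospectra}, Princeton University Press, 2005.

\end{thebibliography}

\end{document}
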